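# Integer programming with circulant matrices, with applications to shortest sums of roots of unity

Claude

*Autonomous unpublished manuscript*

Adler and Beling proved that linear programs with a circulant matrix can be solved in strongly polynomial time. We ask what happens when the data and the variables are integers, and find that the answer depends on the prime factorization of the order $n$ of the matrix. The problem is polynomial if $n$ is a prime power or a bounded multiple of a prime. If $n$ is large, is not a prime power, and has no prime factor above $n^{1-\varepsilon}$, then a single matrix of order $n$ encodes every 3SAT instance of size $n^{\Omega(\varepsilon)}$. Thus, with $p$ prime, the orders $2^e$ and $2p$ are polynomial, while $3\cdot 2^e$ and $2p^2$ are NP-hard. We prove a theorem of the same form for variables with unary bounds, and another for the representation height of a cyclotomic integer. In particular, it is NP-hard to find the least number of roots of unity with a given sum.

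*Key words:* Integer programming, circulant matrices, total unimodularity, NP-hardness, cyclotomic integers.

## 1. Introduction

Motivated by the reconstruction of a blurred spectrum, Adler and Beling [1] gave a strongly polynomial algorithm for standard-form linear programs whose matrix is circulant. A strongly polynomial algorithm for all linear programs has since been announced by OpenAI (see [19]). The observation behind [1] remains special, however. A circulant matrix carries very little information, since it can be replaced by one of finitely many matrices of the same order. The intensities in a spectrum or an image are often counts, so it is natural to ask whether this observation helps in integer programming.

We study the problem

$$\text{(IP)}\qquad \min\{c^{\mathrm T}x \mid Ax=b,\ 0\le x\le u,\ x\in\mathbb Z^n\},$$

where $n\ge2$, $a,b,c\in\mathbb Z^n$, and $A=\operatorname{circ}(a)$ has entries $A_{st}=a_{t-s}$, with indices modulo $n$. Each $u_t$ is an integer or $+\infty$. If every $u_t$ is infinite, as in [1], the problem is in *standard form*. All vectors are written out in full, so the input has length at least $n$.

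A second integer program is implicit in [1]. Let $\omega_n=e^{2\pi \mathrm i/n}$ and $W_n=\mathbb Z[\omega_n]$. Adler and Beling measure $\alpha\in W_n$ by its *representation height*

$$S_n(\alpha)=\min\Big\{\|x\|_1 \;\Big|\; \sum_{t=0}^{n-1}x_t\omega_n^t=\alpha,\ x\in\mathbb Z^n\Big\}.$$

They work with upper bounds on this number and do not compute it. We ask for which orders $n$ one can, in polynomial time,

(A) solve (IP);

(B) solve (IP) when $u$ is finite and written in unary;

(C) compute $S_n(\alpha)$ from any one representation of $\alpha$.

Each question has its own parameter.

**Definition.** Let $h(n)=1$ if $n$ is a prime power, and otherwise let $h(n)$ be $n$ divided by its largest prime factor. Let $m(n)$ be $n$ divided by its largest prime-power divisor. Let $r(n)=1$ if $n$ has at most two distinct odd prime factors, and otherwise let $r(n)$ be the second largest of its distinct prime factors.

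We show that $h$, $m$ and $r$ govern (A), (B) and (C), respectively, in the following sense. Each problem is polynomial on the orders where its parameter is at most a fixed constant. In the other direction, there is an absolute constant $C$ such that 3SAT instances of size $s$ reduce to the problem at *every* order whose parameter is at least $s^C$, in time polynomial in $n$. We do not determine the exact complexity when the parameter is unbounded but $n^{o(1)}$.

The table gives examples. In it $p$ ranges over the primes and $q$ is the prime after $p$.

| Orders | (A) | (B) | (C) |
|---|---|---|---|
| $p^e$, $2p$, $105p$ | polynomial | polynomial | polynomial |
| $2p^2$, $3\cdot2^e$ | NP-hard | polynomial | polynomial |
| $pq$, $6^e$ | NP-hard | NP-hard | polynomial |
| $3pq$ | NP-hard | NP-hard | NP-hard |

Our hard instances of (IP) can be taken in standard form, with a positive matrix that depends only on $n$. At prime-power orders we show that (IP) is a series-parallel flow problem, solvable with $O(n\log^3n)$ operations. These are also exactly the orders at which the polyhedra $\{x\ge0\mid Ax=b\}$ with $b\in A\mathbb Z^n$ always have integer vertices.

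The closest earlier result is the universality of three-way transportation problems with one side of length 3, due to De Loera and Onn [6]. Combined with the Chinese remainder theorem, it makes (IP) hard when $n$ is a product of three pairwise coprime factors, two of them large and the third at least 3. It does not apply to orders with only two prime divisors, and it is among these that the boundary in (A) and (B) first appears.

Martin and Reiner [15] and Beck and Hoşten [2] studied the linear dependencies among the $n$th roots of unity, which form one particular circulant kernel. The total unimodularity that we use for the two-prime case of (C) is known from their work. Wan [18] proved that the shortest vector problem is NP-hard for cyclic lattices. There the lattice carries the instance, whereas here it is determined by $n$. We credit the techniques behind individual proofs where they are used.

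Section 2 describes the kernel of a rational circulant matrix by equations on a tree. Section 3 derives the algorithms for (A) and (B), and Section 4 the reductions. Section 5 treats representation height, and Section 6 contains some remarks.

## 2. The kernel of a rational circulant matrix

For $x\in\mathbb R^n$ write $x(z)=\sum_t x_tz^t$.

**Definition.** If $D$ is a set of divisors of $n$, let $K_D$ be the space of all $x\in\mathbb R^n$ such that $x(\zeta)=0$ for every root of unity $\zeta$ whose order is in $D$.

The first proposition is essentially the transformation used in [1, Section 2].

**Proposition 2.1.** (i) *If $a\in\mathbb Z^n$, the kernel of $\operatorname{circ}(a)$ is $K_D$, where $D$ consists of the divisors $d$ of $n$ for which the cyclotomic polynomial $\Phi_d$ does not divide $a(z)$.*

(ii) *For every $D$ one can compute, in time polynomial in $n$, an integer circulant $A_D$ with kernel $K_D$. Its entries are at most $2n$ in absolute value, and they are positive if $1\in D$.*

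**Proof.** If $\zeta^n=1$, then $(Ax)(\zeta)=a(\zeta^{-1})x(\zeta)$. Since $\Phi_d$ is irreducible over the rationals, (i) follows.

For (ii), let $a_t=\sum\zeta^t$, summed over the roots of unity with order in $D$. This is a sum of Ramanujan sums, so it is an easily computed integer, and $|a_t|\le n$. The value $a(\zeta^{-1})$ is $n$ if the order of $\zeta$ is in $D$, and $0$ otherwise. If $1\in D$, then $a_t\ge2-n$, and we add $n$ to every entry. Among the values at $n$th roots of unity this changes only $a(1)$, which stays nonzero. □

Now suppose that $n=mP$, where $P=p^e$ and the prime $p$ does not divide $m$. By the Chinese remainder theorem we may regard $x$ as a family of vectors $x^t\in\mathbb R^m$, one for each residue $t$ modulo $P$.

Form the tree whose nodes at depth $j$ are the residue classes modulo $p^j$, for $0\le j\le e$, ordered by inclusion. For a node $v$ put

$$\sigma_v(x)=\sum_{t\in v}x^t\in\mathbb R^m,$$

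the sum being over the leaves below $v$. Let $D_j$ be the set of divisors $d$ of $m$ with $dp^j\in D$, and let $M_j$ be the $m\times m$ matrix $A_{D_j}$.

**Proposition 2.2.** *A vector $x$ lies in $K_D$ if and only if $M_0\sigma_{\rm root}(x)=0$ and*

$$M_j\sigma_v(x)=M_j\sigma_w(x)$$

*for all siblings $v,w$ at depth $j$, $1\le j\le e$.*

**Proof.** The roots of unity of order $dp^j$, with $d\mid m$, are the products $\xi\eta$ where $\xi$ has order $p^j$ and $\eta$ has order $d$. For such a product,

$$x(\xi\eta)=\sum_{v=0}^{p^j-1}\gamma_v\xi^v,\qquad\text{where } \gamma_v=\big(\sigma_v(x)\big)(\eta).$$

The case $j=0$ gives the equation at the root. For $j\ge1$, the sum vanishes at all $\xi$ of order $p^j$ exactly when $\sum_v\gamma_vz^v$ is divisible by $\Phi_{p^j}(z)=\sum_{i<p}z^{ip^{j-1}}$. This means that $\gamma_v$ depends only on $v$ modulo $p^{j-1}$. Requiring it for all $\eta$ with order in $D_j$ says that $\sigma_v(x)-\sigma_w(x)\in K_{D_j}$ for siblings $v,w$. □

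We call these conditions the *root equation* and the *sibling equations*. One more kernel will be needed.

**Proposition 2.3.** *Let $n=q_1q_2$ with $q_1,q_2\ge2$ coprime. Index the coordinates by their residues $(i,j)$ modulo $q_1$ and $q_2$. Let $D$ consist of $1$ and of the divisors of $n$ that divide neither $q_1$ nor $q_2$. Then $K_D$ is the set of arrays*

$$g_{ij}=y_i-z_j\qquad\text{with}\qquad q_2\sum_iy_i=q_1\sum_jz_j .$$

**Proof.** By Fourier inversion, the conditions for $d\ne1$ say that $g$ is a combination of characters whose order divides $q_1$ or $q_2$. Equivalently, $g$ is a function of $i$ minus a function of $j$. The condition for $d=1$ says that the entries sum to zero. □

## 3. Polynomial algorithms

Each algorithm first finds $D$ and a rational solution $\bar x$ of $Ax=b$, and stops if there is none. The system $Ax=b$ then says that $x-\bar x$ satisfies the equations of Proposition 2.2.

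We begin with $n=p^e$ and $m=1$. Call depth $j$ *tight* if $p^j\in D$. Let $\mu_j=p^k$, where $k$ is the number of tight depths greater than $j$.

We attach a two-terminal network $N_v$ to each node $v$. For a leaf it is a single arc. For any other node, we join the networks of its children in series if the children's depth is tight, and in parallel otherwise. Flows may have either sign.

**Proposition 3.1.** *Let $n=p^e$. Then $K_D$ is the space of flows in $N_{\rm root}$, of arbitrary value if $1\notin D$ and of value zero if $1\in D$.*

**Proof.** Let $v$ have depth $j$. We claim that the entries of $g$ below $v$ satisfy the sibling equations if and only if they form a flow in $N_v$, and that this flow has value $\sigma_v(g)/\mu_j$. This is clear for leaves.

Assume the claim for the children of $v$. If depth $j+1$ is tight, its sibling equations say that the $p$ flow values are equal, which is the condition for a series connection. Their common value is $\sigma_v(g)/(p\mu_{j+1})=\sigma_v(g)/\mu_j$. Otherwise there is no new equation, the values add, and $\mu_j=\mu_{j+1}$. The root equation gives the condition on the value. □

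**Corollary 3.1.** *The number $n\ge 2$ is a prime power if and only if, for every integer circulant $A$ of order $n$ and every $\hat x\in\mathbb Z^n$, all vertices of $\{x\ge0\mid Ax=A\hat x\}$ are integer.*

**Proof.** For a prime power, apply Proposition 3.1 and the total unimodularity of node-arc incidence matrices.

Otherwise use Proposition 2.3. Let $\hat x_{ij}=1$ if $i=0$ or $j=0$, and let $\hat x_{ij}=0$ elsewhere. The face on which $x_{ij}=0$ for all $i,j\ne0$ is a segment, given by

$$x_{i0}=1-\lambda q_2,\qquad x_{0j}=1+\lambda q_1,\qquad x_{00}=1+\lambda(q_1-q_2)\qquad(i,j\neq0).$$

At its endpoint $\lambda=1/q_2$ we have $x_{00}=q_1/q_2\notin\mathbb Z$. □

Because $b$ need not lie in $A\mathbb Z^n$, the next algorithm has an arithmetic step. It is followed by the usual recursion for series-parallel flows (cf. [3]).

**Theorem 3.1.** *If $n$ is a prime power, then* (IP) *can be solved in polynomial time. Moreover, both* (IP) *and its linear relaxation can be solved with $O(n\log^3n)$ arithmetic operations, comparisons and roundings.*

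**Proof.** *Step 1: a rational solution.* Gaussian elimination finds $\bar x$ in polynomial time. Alternatively, the fast extended Euclidean algorithm [10] solves $a(z^{-1})\bar x(z)\equiv b(z)\pmod{z^n-1}$ with $O(n\log^3n)$ operations. By Proposition 2.2, the set $D$ can be read from the sums $\sigma_v(a)$ with $O(n)$ operations.

*Step 2: an integer solution, ignoring the bounds.* For $v$ at depth $j$, consider the integer assignments $x$ to the leaves below $v$ for which $x-\bar x$ satisfies the sibling equations below $v$. Let $R_v$ be the set of their sums. We show that $R_v$ is empty or a residue class modulo $\mu_j$.

For a leaf, $R_v=\mathbb Z$. Let $v$ have children $w_1,\dots,w_p$, and suppose that no $R_{w_i}$ is empty. If their depth is not tight, then $R_v=\sum_iR_{w_i}$.

If it is tight, the sum at $w_i$ must exceed the sum at $w_1$ by $\delta_i=\sigma_{w_i}(\bar x)-\sigma_{w_1}(\bar x)$. This is possible exactly when all the sets $R_{w_i}-\delta_i$ coincide. In that case $R_v=pR_{w_1}+\sum_i\delta_i$, which is a class modulo $p\mu_{j+1}=\mu_j$.

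A pass up the tree, a test of the root equation, and a pass down the tree therefore produce $\hat x\in\mathbb Z^n$ with $A\hat x=b$, or show that none exists. This takes $O(n)$ operations.

*Step 3: optimization.* It remains to minimize $c^{\mathrm T}g$ over the integer flows $g$ of Proposition 3.1 with $-\hat x\le g\le u-\hat x$. Let $F_v(f)$ be the least cost of a real flow of value $f$ in $N_v$ within these bounds. If the domain of some $F_v$ is empty, the problem is infeasible.

Otherwise each $F_v$ is convex and piecewise linear on an interval bounded below. It has integer breakpoints, and no more pieces than $N_v$ has arcs. Indeed, in a series connection the functions add, and we merge their breakpoints. In a parallel connection we start from the sum of the left endpoints and merge the pieces by slope, discarding those after an unbounded piece.

The merges take $O(n\log p)$ operations per depth, and $O(n\log n)$ in all. At the root we take $f=0$ if $1\in D$, provided that it lies in the domain. If $1\notin D$, we take an integer minimizer or detect unboundedness. Undoing the merges splits an integer value into integer values, so we obtain an optimal integer flow.

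All numbers in Steps 2 and 3 have polynomial size. For the linear relaxation, omit Step 2 and put $\hat x=\bar x$. □

For the next result we use a theorem of Hemmecke, Köppe and Weismantel [11]. Fix integer matrices $B_1,\dots,B_4$. Then a linear function can be minimized over the integer solutions of

$$B_1x^0+B_2\sum_{t=1}^Nx^t=b^0,\qquad B_3x^0+B_4x^t=b^t\quad(1\le t\le N),\tag{1}$$

subject to bounds on the variables, in time polynomial in $N$ and the binary size of the data. Infinite bounds are handled by the standard estimates for the size of optimal integer solutions [16, Section 17.1].

**Theorem 3.2.** *For each constant $H$, problem* (IP) *can be solved in polynomial time on the orders with $h(n)\le H$.*

**Proof.** By Theorem 3.1 we may assume that $n=mp$, with $p$ prime and $m\le H$. If $p$ divides $m$, then $n\le H^2$ and Lenstra's algorithm [13] applies.

Otherwise the tree has depth one, and Proposition 2.2 puts $Ax=b$ in the form (1), with

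$$N=p-1,\qquad B_1=B_2=M_0,\qquad B_4=-B_3=M_1 .$$

If the right-hand side is not integer, the problem is infeasible. Only finitely many pairs $M_0,M_1$ occur for $m\le H$, so the cited theorem completes the proof. □

With unary bounds we can use dynamic programming on the tree, in the manner of Cunningham and Geelen [4].

**Theorem 3.3.** *If $u_t\le U$ for all $t$, then* (IP) *can be solved in time $(nU+1)^{3m(n)}$ times a polynomial in the input length.*

**Proof.** Apply Proposition 2.2 with $m=m(n)$. Each $\sigma_v(x)$ takes at most $Q=(nU+1)^m$ values. For each node $v$ and each such value, we tabulate the least cost of an assignment below $v$ that has this sum, respects the bounds, and makes $x-\bar x$ satisfy the sibling equations below $v$.

To compute the table at $v$, try each value of the sum at its first child. The sibling equations then determine which values are allowed at each other child, independently of the rest. Add the children one at a time, keeping the least cost for each running total. This takes $O(pQ^3)$ table operations. At the root, choose the best entry that satisfies the root equation. □

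## 4. Hard orders

Throughout this section and the next, $\varphi$ is a 3SAT formula with at most $s$ variables and at most $s$ clauses, where $s\ge2$.

**Definition.** A *pattern* declares each coordinate of a vector $g$ to be *fixed* ($g_t=\beta_t$), *bounded* ($g_t\ge\beta_t$), or *free*, where the $\beta_t$ are integers. A *solution* is an integer vector $g\in K_D$ that meets these conditions.

**Proposition 4.1.** *Let $1\in D$. Suppose we are given a pattern and an integer $B$ such that the pattern, if solvable, has a solution whose free entries are at least $-B$. Then we can construct in polynomial time a standard-form instance of* (IP), *with matrix $A_D$ and $c\in\{0,1\}^n$, that has a feasible point of cost zero if and only if the pattern is solvable.*

**Proof.** Put $\hat x_t=B$ on the free coordinates and $\hat x_t=-\beta_t$ on the others. Let $b=A_D\hat x$, and let $c$ be the indicator vector of the fixed coordinates. Then $\hat x+g$ is feasible with cost zero exactly when $g$ is a solution whose free entries are at least $-B$. □

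Our first reduction passes through the partially ordered knapsack problem, whose hardness by way of Clique is classical (see [9]).

**Theorem 4.1.** *There is a constant $C_0$ with the following property. Given $\varphi$ and any $n$ with $m(n)\ge s^{C_0}$, one can construct, in time polynomial in $n$, a standard-form instance of* (IP) *of order $n$ that has a feasible point of cost zero if and only if $\varphi$ is satisfiable. The matrix is positive and depends only on $n$, and $c\in\{0,1\}^n$. The entries of $a$ and $b$ lie in $[0,2n^3]$, and every feasible point lies in $[0,n^2]^n$.*

**Proof.** Convert $\varphi$ into the question whether a graph $(V,E)$ has a clique of size $k$. We may assume that $k\le|V|$ and $\binom k2\le|E|$. Put

$$L=|E|+1,\qquad N=L|V|+|E|,\qquad T=kL+\tbinom k2\le N .$$

Take variables $w_1,\dots,w_N\in\{0,1\}$, with $L$ of them for each vertex and one for each edge. Impose inequalities $w_i\ge w_j$ saying that the variables of a vertex are equal, and that the variable of an edge is at most those of its ends. Under these inequalities, $\sum w_i=T$ holds exactly when $k$ vertices and $\binom k2$ edges among them are chosen.

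The number $N$ is polynomial in $s$, so we can choose $C_0$ such that $m=m(n)\ge(N+2)^2$. Let $P=n/m$. Multiply the maximal prime-power divisors of $n$, in increasing order, until the product $q_1$ reaches $\sqrt m$. Then $q_1<P\sqrt m$, so $q_2=n/q_1>\sqrt m$. Thus $q_1$ and $q_2$ are coprime and at least $N+2$.

Take $D$ from Proposition 2.3, and write $g_{ij}=y_i-z_j$ with $z_0=0$. Use the following pattern, in which all other entries are free:

- $g_{ii}=0$ for $0\le i\le N+1$, and $g_{N+1,0}=-T$;
- $g_{i0}=0$ for $i>N+1$, and $g_{0j}=0$ for $j>N+1$;
- $g_{i0}\ge0$ and $g_{0i}\ge-1$ for $1\le i\le N$;
- $g_{ij}\ge0$ for each imposed inequality $w_i\ge w_j$.

The fixed entries say that $y_i=z_i$ for $1\le i\le N$, that $y_{N+1}=z_{N+1}=-T$, and that all other $y_i$ and $z_j$ vanish. Put $w_i=y_i=g_{i0}$, which is an integer. The bounded entries say that $0\le w_i\le1$ and that the imposed inequalities hold. The equation in Proposition 2.3 becomes

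$$(q_2-q_1)\Big(\sum_{i=1}^Nw_i-T\Big)=0 .$$

Since $q_1\ne q_2$, the pattern is solvable exactly when the clique exists.

Apply Proposition 4.1 with $B=T+1$. Then $0\le\hat x_t\le n$ for all $t$, which gives the bound on $b$. Since $1\in D$, every feasible $x$ has $\sum x_t=\sum\hat x_t\le n^2$. □

The second reduction works with a cofactor as small as 2. It rests on the fact that two layers of the tree suffice to multiply and then divide with rounding.

**Proposition 4.2.** *Let $n=mp^e$, where $p$ is prime, $m\ge2$, $e\ge2$ and $p\nmid m$. Put $P_1=p^{\lfloor e/2\rfloor}$ and $P_2=p^e/P_1$. There is a set $D\ni1$ with the following property. Let $R<P_1$, and for $1\le i\le R$ let $\varepsilon_i=\pm1$ and integers $\beta_i,d_i$ be given, with*

$$1\le d_i\le P_2-2,\qquad d_i\equiv-\varepsilon_iP_2\pmod m .$$

*Then one can construct in polynomial time a pattern that is solvable if and only if there are integers $X,Y_1,\dots,Y_R$ with*

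$$d_iY_i\ge\varepsilon_iX+\beta_i\quad(1\le i\le R),\qquad \sum_iY_i=0.\tag{2}$$

*A solution of* (2) *gives a solution of the pattern whose entries are $O(n(|X|+\max_i|Y_i|))$ in absolute value.*

**Proof.** Let $D_j$ consist of the divisors $d>1$ of $m$ for $1\le j\le\lfloor e/2\rfloor$. Let $D_j=\{1\}$ for all other $j$, including $j=0$. The corresponding subspaces of $\mathbb R^m$ are the constant vectors and the vectors of sum zero.

View $g$ as $P_1$ *blocks*, one for each node at depth $\lfloor e/2\rfloor$. A block is a $P_2\times m$ matrix whose rows are the vectors $g^t$ below that node. Number its columns $0,\dots,m-1$.

When a linear function of $\sigma_v$ agrees on siblings, its value at each of them is $1/p$ times its value at the parent. Hence Proposition 2.2 shows that $g\in K_D$ exactly when

(a) all entries of $g$ sum to zero;

(b) within each block $i$, all rows have the same sum $y_i$;

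(c) the vectors of column sums of any two blocks differ by a constant vector.

Blocks $1,\dots,R$ are *active*. The others, of which there is at least one, are *idle*. In an idle block the first row is free and all other entries are fixed at zero. So $y_i=0$ there, and by (c) all idle blocks have the same vector $z\in\mathbb Z^m$ of column sums, with $\sum_kz_k=0$. Put $X=z_0$.

Let $\sigma_{ik}$ be the sum of column $k$ in an active block $i$. By (c), $\sigma_{ik}-z_k$ does not depend on $k$. Summing over $k$ gives $m(\sigma_{ik}-z_k)=P_2y_i$. Since $m$ and $P_2$ are coprime, there is an integer $Y_i$ with

$$y_i=mY_i,\qquad \sigma_{ik}=z_k+P_2Y_i.\tag{3}$$

Condition (a) now reads $\sum Y_i=0$.

To define the pattern on block $i$, put

$$N_i=\begin{cases}(P_2-d_i)/m&\text{if }\varepsilon_i=-1,\\ (P_2+d_i)/m-1&\text{if }\varepsilon_i=1.\end{cases}$$

By the hypotheses on $d_i$, this is an integer between $0$ and $P_2-2$. The block has rows of three kinds:

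- in $N_i$ rows, every entry outside column 0 is fixed at zero;
- in one *special* row, every entry outside columns 0 and 1 is fixed at zero;
- in the remaining rows, of which there is at least one, the entry in column 0 is fixed at zero.

By (3), the first two entries of the special row are

$$\sigma_{i0}-N_iy_i=X+(P_2-N_im)Y_i\qquad\text{and}\qquad -X+\big((N_i+1)m-P_2\big)Y_i .$$

If $\varepsilon_i=-1$, the first equals $X+d_iY_i$, and we bound it below by $\beta_i$. If $\varepsilon_i=1$, the second equals $-X+d_iY_i$, and we bound it below by $\beta_i$. All other entries are free. Every solution of the pattern therefore gives a solution of (2).

Conversely, given a solution of (2), take $z=(X,-X,0,\dots,0)$ and prescribe the row and column sums by (3). These determine the rows of the first two kinds, and column 0 then has the correct sum. In all but one of the remaining rows, put $y_i$ in column 1 and zero elsewhere. Choose the last row so that the column sums are correct. Its entry in column 0 is zero, and its sum is $y_i$ because $\sum_k\sigma_{ik}=P_2y_i$. This solves the pattern within the stated bound. □

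We now encode $\varphi$ by simultaneous incongruences, following Stockmeyer and Meyer [17]. Eiben et al. [7] used residues similarly for tree-structured integer programs, and hard problems built from sums of rounded terms appear in Eisenbrand and Rothvoß [8]. The new difficulty here is that the matrix may not depend on $\varphi$, which forces the congruences on $d_i$ in Proposition 4.2.

**Theorem 4.2.** *There is a constant $C_1$ with the following property. Given $\varphi$ and any $n$ with $h(n)\ge s^{C_1}$, one can construct, in time polynomial in $n$, a standard-form instance of* (IP) *of order $n$ that has a feasible point of cost zero if and only if $\varphi$ is satisfiable. The matrix is positive, has entries at most $2n$, and depends only on $n$. Also $c\in\{0,1\}^n$.*

**Proof.** First let $n=mp^e$ be as in Proposition 4.2. We give the reduction under the assumption $p^e\ge(sm)^{C'}$, for a suitable constant $C'$.

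Let $\pi_1,\dots,\pi_s$ be the first $s$ primes not dividing $m$, and let $\Pi$ be their product. An integer $X$ defines the assignment in which variable $v$ is true if and only if $\pi_v\mid X$. Every assignment arises from some $X$ with $0\le X<\Pi$.

For each clause, let $f$ be the product of the primes of its variables, and list the classes $\alpha$ modulo $f$, $0\le\alpha<f$, that falsify it. The moduli and the length of the whole list are bounded by a polynomial in $sm$. The formula is satisfiable exactly when some $X$ avoids every listed class. The number of listed classes containing $X$ is

$$\nu(X)=\sum_{(\alpha,f)}\left(\Big\lfloor\frac{X-\alpha}f\Big\rfloor-\Big\lfloor\frac{X-\alpha-1}f\Big\rfloor\right).$$

Consider a term $\varepsilon\lfloor w/f\rfloor$ of this sum, where $\varepsilon=\pm1$. Since $f$ is coprime to $m$, there is $k\in\{1,\dots,m\}$ with $kf\equiv-\varepsilon P_2\pmod m$. Expand the term by Hermite's identity,

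$$\Big\lfloor\frac wf\Big\rfloor=\sum_{t=0}^{k-1}\Big\lfloor\frac{w+tf}{kf}\Big\rfloor .$$

We obtain

$$\nu(X)=\sum_{i=1}^R\varepsilon_i\Big\lfloor\frac{X+\gamma_i}{d_i}\Big\rfloor,\qquad d_i\equiv-\varepsilon_iP_2\pmod m,\qquad|\gamma_i|\le d_i .$$

Here $R$ and the $d_i$ are bounded by a polynomial in $sm$. Since $P_1,P_2\ge p^{e/3}$, a large enough $C'$ ensures that $R<P_1$ and $d_i\le P_2-2$.

Put $\beta_i=\gamma_i-d_i+1$ if $\varepsilon_i=1$, and $\beta_i=-\gamma_i$ if $\varepsilon_i=-1$. For integers $X$ and $Y_i$, the $i$th inequality in (2) is then equivalent to

$$Y_i\ge\varepsilon_i\Big\lfloor\frac{X+\gamma_i}{d_i}\Big\rfloor .$$

These lower bounds sum to $\nu(X)\ge0$. Hence (2) is solvable exactly when $\nu(X)=0$ for some $X$, that is, when $\varphi$ is satisfiable. In that case we may take $0\le X<\Pi$ and each $Y_i$ equal to its lower bound. Propositions 4.2 and 4.1 now give the instance, with a bound $B=O(n\Pi)$ of polynomial binary size.

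Finally, put $C_1=C_0+(C_0+1)C'$ and suppose that $h(n)\ge s^{C_1}$. Increase $s$ to $\lfloor h(n)^{1/C_1}\rfloor$, so that the case distinction below depends only on $n$. Write $n=mp^e$ with $m=m(n)$. If $m\ge s^{C_0}$, use Theorem 4.1.

Suppose that $m<s^{C_0}$. Since $h(n)>1$, we have $m\ge2$. If $e=1$, then $p$ would be the largest prime factor of $n$, giving $h(n)=m<s^{C_1}$. So $e\ge2$. Moreover,

$$p^e\ge h(n)/m\ge s^{C_1-C_0}\ge(sm)^{C'},$$

and the construction above applies. □

Each of the families $2p^2$, $3\cdot2^e$, $pq$, $6^e$ and $3pq$ contains, for every $s$, an easily found order $n=s^{O(1)}$ with $h(n)\ge s^{C_1}$. For the last three, the same is true with $m(n)\geq s^{C_0}$. This proves the hardness entries in columns (A) and (B) of the table.

## 5. The complexity of representation height

Computing $S_n(\alpha)$ means minimizing $\|x\|_1$ over the integer points in a translate of $K_{\{n\}}$. We first reduce to odd squarefree orders by standard arguments (cf. [14]).

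**Proposition 5.1.** (i) *If the prime $p$ divides $d$, and $\alpha_0,\dots,\alpha_{p-1}\in W_d$, then*

$$S_{dp}\Big(\sum_t\alpha_t\omega_{dp}^t\Big)=\sum_tS_d(\alpha_t).$$

(ii) *If $d\mid n$ and $\alpha\in W_d$, then $S_n(\alpha)=S_d(\alpha)$.*

**Proof.** (i) The numbers $\omega_{dp}^t$, $0\le t<p$, are linearly independent over $\mathbb Q(\omega_d)$. Every $dp$th root of unity is uniquely one of them times a $d$th root of unity. So a representation of the sum is the same thing as a representation of each $\alpha_t$.

(ii) Clearly $S_n(\alpha)\le S_d(\alpha)$. By induction and (i), we may assume that $n=dp$ with $p\nmid d$ prime. A shortest representation in $W_n$ gives $\alpha=\sum_t\alpha_t\omega_p^t$ with $\alpha_t\in W_d$ and $\sum_tS_d(\alpha_t)\le S_n(\alpha)$. Since $\Phi_p$ is irreducible over $\mathbb Q(\omega_d)$, we have $\alpha_0-\alpha=\alpha_1=\dots=\alpha_{p-1}$. Therefore $S_d(\alpha)\le S_d(\alpha_0)+S_d(\alpha_1)\le S_n(\alpha)$. □

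By (ii), $S_n(\alpha)$ is the least number of roots of unity, of any orders and with repetition allowed, whose sum is $\alpha$.

If $n=p_1\cdots p_k$ is squarefree, a representation is an integer array of format $p_1\times\dots\times p_k$, listing the coefficients of the products $\omega_{p_1}^{i_1}\cdots\omega_{p_k}^{i_k}$. We use the Rédei–de Bruijn–Schoenberg theorem (see [12]). It says that an array represents zero exactly when it is a sum of $k$ integer arrays, the $j$th of which is constant in the $j$th direction.

**Theorem 5.1.** *For each constant $H$, the height $S_n(\alpha)$ can be computed in polynomial time on the orders with $r(n)\le H$.*

**Proof.** Proposition 5.1(i) splits the problem into at most $n$ problems of squarefree order. Since $W_{2d}=W_d$ for odd $d$, part (ii) lets us assume that the order is also odd.

For orders with one prime factor or none, we compute a median or an absolute value. For two prime factors, we minimize $\sum|a_{ij}+y_i-z_j|$ over integers $y_i,z_j$. After each term is split into its positive and negative parts, this is a linear program with a totally unimodular matrix.

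Otherwise the order is $mp$, where $p$ is prime and $m$ is a product of distinct primes not exceeding $H$. Split $x$ into positive and negative parts. As in Theorem 3.2, the problem then has the form (1), with matrices from a finite list. □

For the reduction it is convenient to allow arrays with arbitrary side lengths.

**Definition.** A *relation* on $I\times J\times K$ is an array $g_{ijk}=u_{ij}+v_{ik}+w_{jk}$ with $u,v,w$ integer. For an integer array $a$ and a set $\Omega$ of cells, let

$$\tau_\Omega(a)=\min_g\sum_{(i,j,k)\in\Omega}|a_{ijk}+g_{ijk}|,$$

where $g$ ranges over the relations. We write $\tau(a)$ when $\Omega$ contains every cell.

If the side lengths are three distinct primes, $\tau(a)$ is the height of the number that $a$ represents. The next proposition lets us remove cells from the objective.

**Proposition 5.2.** *Let $\lambda$ be an array with entries $0,\pm1$ whose sum along every axis-parallel line is zero. Let $\Omega$ be its zero set, and let $a$ vanish outside $\Omega$. If $\tau_\Omega(a)$ is attained by a relation with entries at most the integer $M$ in absolute value, then*

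$$\tau(a+M\lambda)=\tau_\Omega(a)+M\|\lambda\|_1 .$$

**Proof.** Every relation $g$ satisfies $\sum\lambda_{ijk}g_{ijk}=0$. Outside $\Omega$ we have $|M\lambda_{ijk}+g_{ijk}|\ge M+\lambda_{ijk}g_{ijk}$, with equality if $|g_{ijk}|\le M$. Summing over the cells gives the lower bound, and the given relation attains it. □

**Proposition 5.3.** *Let $a$ be an integer array on $I\times J\times K$, let $K'\supseteq K$, and suppose that $|I|,|J|,|K|,|K'|$ are odd. In polynomial time one can construct an integer $\Delta$ and an integer array $a'$ on $I\times J\times K'$ such that $\tau(a')=\tau(a)+\Delta$ and $\|a'\|_\infty\le8\|a\|_1$.*

**Proof.** Fix $i_0\in I$, $j_0\in J$ and $k_0\in K$, and extend $a$ by zeros. Choose vectors on $I$, $J$ and $K'$ that have sum zero, vanish on $\{i_0\}$, $\{j_0\}$ and $K$ respectively, and equal $\pm1$ elsewhere. The parity assumptions make this possible. Let $\lambda$ be their tensor product. Its zero set $\Omega$ consists of the old cells and of the new cells with $i=i_0$ or $j=j_0$.

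A relation restricts to a relation on the old cells, so $\tau_\Omega$ of the extended array is at least the old value $\tau(a)$. Conversely, let $g$ attain the old value. Then $\|g\|_\infty\le2\|a\|_1$. For $k\in K'\setminus K$ put

$$g_{ijk}=g_{ijk_0}-g_{ij_0k_0}-g_{i_0jk_0}+g_{i_0j_0k_0}.$$

Each new slice differs from slice $k_0$ by an integer function of $i$ plus an integer function of $j$. So the extension is a relation. It vanishes on the new cells of $\Omega$, and hence the two minima are equal. Apply Proposition 5.2 with $M=8\|a\|_1$. □

The source of hardness is the three-terminal cut problem. Given a graph with terminals $t_1,t_2,t_3$, it asks for the least number of edges whose removal separates the terminals from each other. This problem is NP-hard [5].

**Theorem 5.2.** *There is a constant $C_2$ with the following property. Given $\varphi$ and any $n$ with $r(n)\ge s^{C_2}$, one can construct, in time polynomial in $n$, an integer $T$ and a representation of some $\alpha\in W_n$ such that $S_n(\alpha)\le T$ if and only if $\varphi$ is satisfiable. The coefficients of the representation are $n^{O(1)}$ in absolute value.*

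**Proof.** Convert $\varphi$ into an instance $G$ of three-terminal cut. An edge between two terminals is always cut, so we may assume that there is none. Let $\kappa$ be the optimum. It suffices to construct $\alpha$ for which $S_n(\alpha)-\kappa$ is known.

The numbers $\theta_1=0$, $\theta_2=1$ and $\theta_3=-\omega_3$ differ pairwise by roots of unity. It follows that

$$\kappa=\min_\psi\sum_{xy\in E(G)}S_3\big(\psi(x)-\psi(y)\big),\tag{4}$$

where $\psi$ ranges over the maps from the vertices to $W_3$ with $\psi(t_l)=\theta_l$. Indeed, on maps into $\{\theta_1,\theta_2,\theta_3\}$ the sum counts the cut edges. Replacing every other value of $\psi$ by $\theta_1$ increases no term, because a nonzero number has height at least 1.

Form a bipartite graph $\Gamma$ as follows. Its left vertices are the non-terminals of $G$ and one vertex that stands for all three terminals. Its right vertices are the edges of $G$, each joined to its two ends. Give an edge $ij$ of $\Gamma$ the label $\alpha_{ij}=\theta_l$ if it comes from an incidence with $t_l$, and the label $0$ otherwise. Then

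$$\kappa=\min_{v_i,w_j\in W_3}\ \sum_{ij\in E(\Gamma)}S_3(\alpha_{ij}+v_i+w_j).\tag{5}$$

To see this, shift all $v_i$ and $-w_j$ by a common amount so that $v=0$ at the terminal vertex. By the triangle inequality, minimizing over each $w_j$ leaves the corresponding term of (4).

Attach a new leaf to every vertex of $\Gamma$ of even degree. All degrees are now odd, so the sizes of both sides have the parity of the number of edges. If that number is even, add an isolated edge. Give the new edges the label $0$. Then (5) still holds, and the two sides $I$ and $J$ have odd size, polynomial in $s$. The minimum is attained with all $v_i$ and $-w_j$ in $\{\theta_1,\theta_2,\theta_3\}$.

The bipartite complement of $\Gamma$ has even degrees, so it decomposes into cycles of even length. Alternating signs along these cycles gives a matrix $\mu$ with zero row and column sums, equal to $0$ on the edges of $\Gamma$ and to $\pm1$ elsewhere. On $I\times J\times\{0,1,2\}$ put

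$$(\lambda_{ij0},\lambda_{ij1},\lambda_{ij2})=(0,\mu_{ij},-\mu_{ij}).$$

All line sums of $\lambda$ vanish. Let $\Omega$ be its zero set. Represent $\theta_1,\theta_2,\theta_3$ by $(0,0,0)$, $(1,0,0)$ and $(0,-1,0)$. Let $(a_{ij0},a_{ij1},a_{ij2})$ be the representation of $\alpha_{ij}$ on the edges of $\Gamma$, and zero elsewhere.

To evaluate $\tau_\Omega(a)$, put $v_i=\sum_kv_{ik}\omega_3^k$ and $w_j=\sum_kw_{jk}\omega_3^k$, and minimize first over $u_{ij}$. An edge $ij$ has all three of its cells in $\Omega$ and contributes $S_3(\alpha_{ij}+v_i+w_j)$. A non-edge has one cell in $\Omega$ and contributes zero. Thus $\tau_\Omega(a)=\kappa$ by (5).

The minimum is attained with $|v_{ik}|,|w_{jk}|\le1$ and $|u_{ij}|\le3$. Proposition 5.2 therefore gives

$$\tau(a+5\lambda)=\kappa+5\|\lambda\|_1 .$$

Let $p_1>p_2>p_3$ be the three largest prime factors of $n$. They are odd, and $p_2=r(n)$. For large enough $C_2$ we have $p_1\ge|I|$, $p_2\ge|J|$ and $p_3\ge3$. Apply Proposition 5.3 once in each direction to obtain an array of format $p_1\times p_2\times p_3$. Its entries are polynomially bounded, and its value of $\tau$ is $\kappa$ plus a known integer. This array represents the required $\alpha\in W_{p_1p_2p_3}$, whose height in $W_n$ is the same by Proposition 5.1(ii). □

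Taking $n=3pq$ gives the last entry of the table. Since the coefficients are polynomially bounded, finding a shortest sum of roots of unity equal to a given sum is NP-hard even when the given sum is written out term by term, with the orders in unary.

## 6. Remarks

Theorems 3.2 and 3.3 extend to matrices and right-hand sides over the rings $W_k$ of [1], given by their integer coordinates, with $c$ still integer. Expanding in a rational basis of $\mathbb Q(\omega_k)$ turns $Ax=b$, for integer $x$, into several integer circulant systems $A_ix=b_i$. If these have a common solution, they are equivalent to the single circulant system $\sum_iA_i^{\mathrm T}A_ix=\sum_iA_i^{\mathrm T}b_i$.

The equality form of (IP) is essential. Every $k\times k$ matrix is a submatrix of a circulant of any order $n\ge k^2$. So with constraints $Ax\le b$ and bounds on the variables, all large orders can express general 0–1 programs.

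Most orders are hard. For $0<\varepsilon\le\frac12$, Dickman's theorem shows that the integers with $m(n)\ge n^\varepsilon$ have density $1+\ln(1-\varepsilon)$, which tends to 1 as $\varepsilon\to0$. Theorem 4.1 with $n=6^e$ also shows that the exponent $3m(n)$ in Theorem 3.3 cannot be lowered to $m(n)^{o(1)}$, unless 3SAT can be solved in time $2^{s^{o(1)}}$.

For question (A), the orders that remain open are those of the form $n=hp$, with $p$ prime and $h$ unbounded but $n^{o(1)}$. It would be interesting to know how fast $h$ may grow before polynomial solvability is lost, and whether the answer depends on the factorization of $h$.
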